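# Counting Chains: The Complexity of Asynchronous Parallel Pattern Search on a Given Schedule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Asynchronous parallel pattern search (APPS) keeps processors busy, but its convergence theory does not say how much this gains. We show that the gain is governed by the number $Z$ of *chains* in the schedule, i.e., of sets of evaluations no two of which overlap in time. Consider unconstrained minimization in $n$ variables with an $L$-Lipschitz gradient and initial gap $F$. Let $T=LF/\epsilon^2$ exceed an absolute constant, and fix any schedule on $w\le4^{n-1}$ workers. A randomized APPS, with its step scale tuned to $F/L$, reaches gradient norm $\epsilon$ with high probability once $\log Z\ge CnT$. Conversely, if $n\ge CT\log(2nw)$, then $\log Z\ge cnT$ is necessary for every method that steps from an earlier point along a preassigned direction, whatever its step lengths and acceptance rule. The same holds for every method that computes each point from the history of a single parent. For pattern search with sufficient decrease, we prove a matching lower bound in every dimension. Consequently, in high dimension, the best speedup of these methods is of order $\log(1+w)$ for equal evaluation times. For independent exponential times, with no evaluation aborted, it is of order $\sqrt w$, whereas synchronous polling gains only a constant factor.

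**Keywords:** asynchronous parallel optimization, pattern search, direct search, worst-case complexity, lower bounds, parallel speedup.

## 1. Introduction

Asynchronous parallel pattern search (APPS) minimizes a function without derivatives and without waiting for slow evaluations [9, 11]. In Kolda's manager-worker version [10], every trial point is generated from one *parent* and remembers it. A trial point may become the best point even if its parent was superseded while it was being evaluated.

The purpose of this design is to solve problems faster. The analyses in [8, 10, 11], however, are asymptotic, and the evidence for speedup is experimental, as it is for the descendants of APPS surveyed in [12]. We ask how much progress pattern search can make on a given schedule of overlapping evaluations.

The ancestor sets used in [10, §5.2] suggest an answer. The ancestors of a point were evaluated one after another, so they form a chain of nonoverlapping evaluations. Choosing a best point amounts to choosing one of the $Z$ chains that the schedule contains. We prove that the best worst-case gradient norm is of order

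$$
\sqrt{\frac{nLF}{\log Z}}. \tag{1.1}
$$

This holds on every fixed schedule, for the single-parent methods of width one defined in §2.2, in the range of dimensions and accuracies given in Theorem 5.8. The upper bound is attained by one algorithm, which does not know the schedule in advance and needs no bound on the delays. If the manager may choose among $p$ directions for each evaluation, our lower bound on $\log Z$ weakens by a factor of at most $1+\log_2p$.

Formula (1.1) reduces questions about speedup to counting. The table gives the order of the optimal speedup for these methods in high dimension, relative to the best method on one worker (the fastest, if they differ).

| Evaluation times on $w$ workers | Order of speedup |
|---|---|
| Constant and equal | $\log(1+w)$ |
| Constant, $\tau_1\le\dots\le\tau_w$ | $\max_i\,(\tau_1/\tau_i)\log(1+i)$ |
| Independent copies of $\tau$ with a density and mean $\mu$, none aborted | the root of $S=w\,\mathbb E\,e^{-S\tau/\mu}$ |
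| Exponential, none aborted | $\sqrt w$ |
| Exponential, waiting for each poll to finish | $1$ |

Thus fully utilized workers may give only a logarithmic speedup. On the other hand, removing synchronization can gain a polynomial factor even when it improves utilization only by a logarithmic one.

Several earlier results are close to ours. Sequential direct search with sufficient decrease needs $O(n^2\epsilon^{-2})$ evaluations [18], and random directions reduce this to $O(n\epsilon^{-2})$ [2, 7]. Xia and Yuan [20], building on [4], proved that the latter order is optimal in high dimension for all randomized methods that use exact function values. The one-worker case of (1.1) is therefore known.

Logarithmic gains from selecting the best of a synchronous batch are familiar for evolution strategies on model problems [3, 5] and for mutation-based search on bit strings [13]. Parallel oracle models based on dependency graphs were introduced in [19], and optimal times for stochastic gradient methods on heterogeneous workers were found in [16, 17]. Those methods average the work of many processors, which pattern search does not. We know of no earlier matching bounds for asynchronous direct search.

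In §2, we define schedules, chains, and the methods under study. The randomized APPS is given in §3, and an example follows in §4. The upper and lower bounds are proved in §5 and converted to wall-clock time in §6. We discuss limitations in §7. The hard functions are constructed in Appendix A.

Throughout, the problem is

$$
\min_{x\in\mathbb R^n} f(x), \tag{1.2}
$$

and the starting point is $0$. A point is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. Norms are Euclidean, unmarked logarithms are natural, and $c,C$ denote positive absolute constants.

## 2. Schedules and Single-Parent Methods

We make two assumptions on the objective, with $L,F>0$, and write $T=LF/\epsilon^2$.

> ASSUMPTION 1. The gradient $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

> ASSUMPTION 2. The initial gap satisfies $f(0)-\inf f\le F$.

**2.1. Schedules and Chains.** Number the evaluations $1,\dots,N$ in the order in which they return, and let $y_k$ be the $k$th point. The value at $y_0=0$ is known initially. Let $s_k\in\{0,\dots,k-1\}$ be the number of evaluations that had returned when $y_k$ was generated. The sequence $(s_k)$ is the *schedule*. Points that are pruned or never return do not appear in it.

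Evaluation $j$ *precedes* evaluation $k$ if $j\le s_k$. A *chain* is a subset of $\{1,\dots,N\}$, possibly empty, that is totally ordered by this relation. The schedule *uses $w$ workers* if $\{1,\dots,N\}$ is a union of $w$ chains.

For an integer $p\ge1$, let $Z_k(p)$ be the sum of $p^{|\mathcal C|}$ over all chains $\mathcal C\subseteq\{1,\dots,k\}$. Separating the chains that contain $k$ gives

$$
Z_0(p)=1,\qquad Z_k(p)=Z_{k-1}(p)+p\,Z_{s_k}(p). \tag{2.1}
$$

We write $Z_k=Z_k(1)$ for the number of chains. Let $Z(a,b;p)$ be the same weighted sum over chains of evaluations $k$ with $s_k\ge a$ and $k\le b$.

PROPOSITION 2.1. *Every schedule that uses $w$ workers has the following properties.*

(a) *If a chain counted in $Z(a,b;p)$ has $m$ elements, then $Z(a,b;p)\ge2^m$. Consequently,*

$$
N\le w\log_2Z_N,\qquad \log Z_N(p)\le(1+\log_2p)\log Z_N.
$$

(b) $Z(a,b+1;p)\le(1+p)Z(a,b;p)$.

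(c) *If $0=t_0\le\dots\le t_J\le N$, then $Z_N(p)\ge\prod_{j=1}^JZ(t_{j-1},t_j;p)$.*

*Proof.* Every subset of a chain is a chain. So all chains have at most $\log_2Z_N$ elements, while some chain has at least $N/w$. This gives (a). Deleting $b+1$ from a chain gives (b). For (c), every evaluation counted in one factor precedes every evaluation counted in a later factor, so chains from different factors can be concatenated. □

**2.2. Single-Parent Methods.** A method has a random seed $\omega$, and all its rules are measurable. To generate $y_k$, the manager chooses a parent $\pi(k)\in\{0,\dots,s_k\}$ and an option $i_k\in\{1,\dots,p\}$. Its choices may depend arbitrarily on $\omega$, the schedule, and all pairs $(y_j,f(y_j))$ with $j\le s_k$. We consider two ways of forming the trial point.

> CONDITION 1. (Pattern) There are vectors $d_k^{(1)},\dots,d_k^{(p)}$, depending only on $\omega$ and the schedule, such that
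> $$y_k=y_{\pi(k)}+\Delta\,d_k^{(i_k)}.$$
> The manager chooses $\Delta\in\mathbb R$ separately for each $k$, using all its information.

Condition 1 describes the trial points of [10] whenever the directions come from a fixed finite list. For coordinate directions, $p=n$. It also allows random directions, line searches, and nonmonotone acceptance.

> CONDITION 2. (Inheritance) Each point carries the record of its ancestors,
> $$\mathcal R_0=(y_0,f(y_0)),\qquad \mathcal R_k=(\mathcal R_{\pi(k)},k,i_k,y_k,f(y_k)).$$
> The point $y_k$ is an arbitrary function of $\omega$, the schedule, $k$, $i_k$, and $\mathcal R_{\pi(k)}$.

Condition 2 allows directions to be learned along a line of ancestors. On one worker, it includes every algorithm based on function values, by taking $\pi(k)=k-1$.

A method that satisfies Condition 1 or Condition 2 is a *single-parent method of width $p$*. One of our results also uses a sufficient decrease test with respect to the parent, as in [10].

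> CONDITION 3. (Sufficient Decrease) Fix $\beta>0$. Call $y_k$ *accepted* if $k=0$ or
> $$f(y_k)\le f(y_{\pi(k)})-\beta\|y_k-y_{\pi(k)}\|^2.$$
> Only accepted points are used as parents.

## 3. Randomized APPS

The algorithm is given in Figure 3.1. Here $x_k$ is the best point after $k$ evaluations have returned.

> **Initialization.**
>
> Choose $\alpha>0$ and $\beta\ge0$. Set $x_0=0$ and $Z_0=1$.
>
> **Dispatch.** When a worker needs a point and $s$ evaluations have returned:
>
> - Set $m_s=\lfloor\log_4Z_s\rfloor$ and $\Delta_s=\alpha/\sqrt{1+m_s}$.
> - Independently draw $z\sim N(0,I_n)$ and an integer $r\ge1$ with $\mathbb P(r=\ell)=2^{-\ell}$.
> - Send $y=x_s+\Delta_s\sqrt{r/n}\,z$ to the worker, and tag it with $s$.
>
> **Iteration.** For $k=1,2,\dots$
>
> STEP 1. Receive an evaluated point $y_k$ with tag $s_k$.
>
> STEP 2. Set $Z_k=Z_{k-1}+Z_{s_k}$.
>
> STEP 3. If $f(y_k)\le f(x_{s_k})-\beta\|y_k-x_{s_k}\|^2$ and $f(y_k)<f(x_{k-1})$, set $x_k=y_k$. Otherwise, set $x_k=x_{k-1}$.

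FIG. 3.1. *Randomized APPS algorithm*

Step 3 is the two-part test of [10]. With $\beta=0$, it only compares function values. Random directions with inverse square root step lengths appear in [2], and sampling several radii appears in [6].

Two features are specific to our setting. Progress is measured by $\log Z_k$ rather than by $k$. Also, the law of $r$ gives a delayed evaluation a sufficient chance of making up for its delay.

On a fixed schedule, the algorithm satisfies both Conditions 1 and 2 with $p=1$. It satisfies Condition 3 if $\beta>0$. Its analysis allows a random schedule, subject to the following condition, in which $(r_k,z_k)$ denotes the draw used for $y_k$.

> CONDITION 4. There is a filtration $(\mathcal H_k)$ such that $s_k$ is $\mathcal H_{k-1}$-measurable. The pair $(r_k,z_k)$ is $\mathcal H_k$-measurable, is independent of $\mathcal H_{k-1}$, and has the law in Figure 3.1.

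Every fixed schedule satisfies Condition 4. More generally, the order of return may depend on $f$ and on everything already returned, but not on the draws of pending evaluations.

## 4. An Example of Counting Chains

Consider the run illustrated in [10, §4]. Thirteen points return, in the order shown below, and (2.1) gives the last row.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| point | b | e | f | g | c | j | h | i | l | m | o | k | n |
| $s_k$ | 0 | 0 | 2 | 2 | 0 | 4 | 4 | 4 | 7 | 7 | 7 | 4 | 7 |
| $Z_k$ | 2 | 3 | 6 | 9 | 10 | 19 | 28 | 37 | 65 | 93 | 121 | 130 | 158 |

An evaluation with no delay, such as **f**, doubles the count. The delayed point **c** adds only one chain. Since $\log_2158\approx7.3$, these thirteen evaluations contain about as many chains as seven sequential ones.

Next consider two workers with unit evaluation times. If they run in lockstep, the count triples in each unit of time. If they are staggered, then $s_k=k-2$ for $k\ge2$. The $Z_k$ are then Fibonacci numbers, which grow by a factor of about $2.62$ per unit of time. Both schedules keep the workers fully occupied, so utilization does not determine the count.

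## 5. Complexity Theory

We prove the upper bound in §5.1. A short lower bound for sufficient decrease is given in §5.2, and the general lower bound in §5.3. The results are combined in §5.4.

**5.1. Bounding the Gradient.** We may take the schedule to be infinite by appending evaluations with $s_k=k-1$. Evaluation $k$ belongs to *epoch* $m_{k-1}$, and its *span* is

$$
\ell_k=m_{k-1}-m_{s_k}+1.
$$

The first lemma says that an epoch containing only long spans must contain many evaluations.

LEMMA 5.1. *If the schedule uses $w\le4^{n-1}$ workers, then every epoch satisfies*

$$
\sum_{k\text{ in the epoch},\ \ell_k\le n}4^{-\ell_k}\ge\frac1{16}.
$$

*Proof.* Let $t$ and $t'$ be the first indices at which $Z_k$ reaches $4^m$ and $4^{m+1}$, respectively. Epoch $m$ is $\{t+1,\dots,t'\}$. Since $Z_k$ at most doubles at each step, $Z_t\le2\cdot4^m$. Therefore

$$
\sum_{k=t+1}^{t'}Z_{s_k}=Z_{t'}-Z_t\ge2\cdot4^m.
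$$

Because $Z_{s_k}<4^{m-\ell_k+2}$, the sum of $4^{-\ell_k}$ over the whole epoch is at least $1/8$.

An evaluation in this epoch with $\ell_k>n$ has $s_k<t<k$. No such evaluation precedes another, so there are at most $w$ of them. They contribute at most $w4^{-n-1}\le1/16$. □

Let $e_k$ be the unit vector along $-\nabla f(x_{s_k})$, or a fixed unit vector if this gradient vanishes. Call evaluation $k$ *lucky* if

$$
r_k=\ell_k\le n,\qquad \tfrac12\sqrt{\ell_k}\le e_k^Tz_k\le\sqrt{\ell_k},\qquad \|z_k\|^2-(e_k^Tz_k)^2\le2n. \tag{5.1}
$$

LEMMA 5.2. *Let the schedule satisfy Condition 4 and use $w\le4^{n-1}$ workers. Let $M\ge4$ be an integer. With probability at least $1-e^{-M/4000}$, at least $M/900$ of the epochs $m\in[M/2,M)$ contain a lucky evaluation.*

*Proof.* Let $q_k$ be the probability, given $\mathcal H_{k-1}$, that $k$ is lucky. Suppose $\ell_k=\ell\le n$. The three events in (5.1) are conditionally independent. The first has probability $2^{-\ell}$, and the third has probability at least $1/2$ by Markov's inequality. Thus

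$$
q_k\ge2^{-\ell}\cdot\frac{\sqrt\ell\,e^{-\ell/2}}{2\sqrt{2\pi}}\cdot\frac12\ge\frac{4^{-\ell}}{11}.
$$

By Lemma 5.1, the $q_k$ sum to at least $1/176$ in every epoch.

For an epoch $\{t+1,\dots,t'\}$, both $t$ and $t'$ are bounded stopping times. Since $(1-q)e^q\le1$, the process

$$
\mathbf 1\{\text{none of }t+1,\dots,k\text{ is lucky}\}\,\exp(q_{t+1}+\dots+q_k),\qquad k\ge t,
$$

is a supermartingale. Stopping it at $t'$ shows that, given $\mathcal H_t$, the epoch contains a lucky evaluation with probability at least $1-e^{-1/176}\ge1/177$.

There are $\lfloor M/2\rfloor\ge2M/5$ epochs in the stated range. The number containing a lucky evaluation therefore stochastically dominates a binomial variable with mean $\nu\ge2M/885$. By Chernoff's bound, this variable is below $\nu/2$ with probability at most $e^{-\nu/8}\le e^{-M/4000}$. □

THEOREM 5.3. *Consider problem (1.2) under Assumptions 1–2. Run the algorithm in Figure 3.1 with $0\le\beta\le L/2$, on a schedule that satisfies Condition 4 and uses $w\le4^{n-1}$ workers. For every integer $M\ge4n$, with probability at least $1-e^{-M/4000}$,*

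$$
\min_{k:\,Z_k<4^M}\|\nabla f(x_k)\|\le\Bigl(12L\alpha+\frac{4000F}{\alpha}\Bigr)\sqrt{\frac nM}. \tag{5.2}
$$

*Proof.* Let $\bar\epsilon$ be the right-hand side. Suppose that the event of Lemma 5.2 occurs and that (5.2) fails.

Consider a lucky evaluation $k$ in an epoch $m\in[M/2,M)$, and write $\Delta=\Delta_{s_k}$. Since $\ell_k\le n\le M/4$, we have $M/4\le1+m_{s_k}\le M$. Hence

$$
\frac{\alpha}{\sqrt M}\le\Delta\le\frac{2\alpha}{\sqrt M},\qquad \|\nabla f(x_{s_k})\|>\bar\epsilon\ge6L\sqrt n\,\Delta.
$$

By (5.1), $\|y_k-x_{s_k}\|^2\le3\Delta^2\ell_k$. Assumption 1 now gives

$$
f(x_{s_k})-f(y_k)\ge\frac{\Delta\ell_k\bar\epsilon}{2\sqrt n}-\frac32L\Delta^2\ell_k
\ge\frac{\Delta\ell_k\bar\epsilon}{4\sqrt n}
\ge\frac L2\|y_k-x_{s_k}\|^2.
$$

So $y_k$ passes the first test in Step 3. Whether or not it passes the second, $f(x_k)\le f(y_k)$. Therefore

$$
f(x_k)\le f(x_{s_k})-\gamma\ell_k,\qquad \gamma=\frac{\alpha\bar\epsilon}{4\sqrt{nM}}. \tag{5.3}
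$$

Let $U_k$ count the epochs in $[M/2,M)$ that contain a lucky evaluation with index at most $k$. We show by induction that

$$
f(x_k)\le f(0)-\gamma U_k.
$$

If $U_k=U_{k-1}$, this follows from monotonicity of $f(x_k)$. Otherwise, (5.3) applies. The evaluations $s_k+1,\dots,k$ lie in $\ell_k$ epochs, so $U_k\le U_{s_k}+\ell_k$. The hypothesis at $s_k$ then gives the bound at $k$.

Eventually $U_k\ge M/900$, and then

$$
f(0)-f(x_k)\ge\frac{\alpha\bar\epsilon}{3600}\sqrt{\frac Mn}>F,
$$

which Assumption 2 forbids. □

**5.2. A Lower Bound for Sufficient Decrease.** The next result places no restriction on the dimension or the number of workers.

THEOREM 5.4. *Let $T\ge4$. There is a distribution on convex functions satisfying Assumptions 1–2 with the following property. For every fixed schedule and every method satisfying Conditions 1 and 3,*

$$
\mathbb P(\text{some accepted point is }\epsilon\text{-stationary})\le\frac{78\,\epsilon^2\log Z_N(p)}{n\beta F}.
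$$

*Proof.* Let $u$ be uniform on the unit sphere, put $t_*=F/(4\epsilon)$, and define $f(x)=\zeta(u^Tx)$ by

$$
\zeta(0)=0,\qquad \zeta'(t)=\min\{0,\,-2\epsilon+L\max(t-t_*,0)\}.
$$

The gap is $F/2+2\epsilon^2/L\le F$. Every $\epsilon$-stationary point has $u^Tx>t_*$, and so has value at most $-F/2$.

We may assume that all directions have unit length. Put

$$
\xi_k=\frac n4\max_i\,(u^Td_k^{(i)})^2.
$$

An accepted step $\Delta d$ decreases $f$ by at least $\beta\Delta^2$ and at most $2\epsilon|\Delta||u^Td|$. Its decrease is therefore at most $4\epsilon^2(u^Td)^2/\beta$. Summing over the ancestors of an accepted $\epsilon$-stationary point, including the point itself, yields a chain $\mathcal C$ with

$$
\sum_{k\in\mathcal C}\xi_k\ge\frac{n\beta F}{32\epsilon^2}. \tag{5.4}
$$

Let $b_k=\log(Z_k(p)/Z_{s_k}(p))$. By telescoping, the $b_k$ sum to at most $\log Z_N(p)$ along any chain. Moreover, (2.1) gives

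$$
\sum_{k=1}^Npe^{-b_k}=\sum_{k=1}^N\frac{Z_k(p)-Z_{k-1}(p)}{Z_k(p)}\le\log Z_N(p).
$$

For a unit vector $d$, the even moments of $\sqrt n\,u^Td$ are at most those of a standard normal variable. Hence $\mathbb Ee^{\xi_k}\le\sqrt2\,p$. Using $\xi_k\le b_k+e^{\xi_k-b_k}$, we obtain

$$
\mathbb E\max_{\mathcal C}\sum_{k\in\mathcal C}\xi_k\le(1+\sqrt2)\log Z_N(p).
$$

Markov's inequality applied to (5.4) finishes the proof. □

**5.3. A Lower Bound for All Single-Parent Methods.** Without sufficient decrease, a method can compensate for a poor direction by taking a long step. To prevent this, we use a function with hidden directions that must be found in order, as in [4]. A direction is revealed only at points that make a constant angle with the previous one.

A gate with this purpose is the key to the sequential bound of Xia and Yuan [20]; see also [14, Appendix H] for what randomized methods can do without one. We give a separate construction in Appendix A. Below, $P_j$ is the orthogonal projector onto the complement of $u_1,\dots,u_{j-1}$.

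PROPOSITION 5.5. *There are absolute constants $C_0\ge1$ and $\delta\in(0,1)$ with the following property. For $2\le K\le n$ and orthonormal $u_1,\dots,u_K\in\mathbb R^n$, there are smooth functions $g_1,\dots,g_K$, with $g=g_K$, such that the following hold.*

(a) *The value $g_j(x)$ is a fixed function of $\|x\|^2,u_1^Tx,\dots,u_j^Tx$. The value $g_j(0)$ is the same constant for all $j$.*

(b) *The gradient $\nabla g$ is $C_0$-Lipschitz, and $g(0)-\inf g\le C_0K$.*

(c) *Let $j<K$. Suppose that $\|x\|^2\ge C_0K$, or that*

$$
|u_i^Tx|\le1\ \text{ for all }i>j\qquad\text{and}\qquad(u_j^Tx)^2\le\delta\|P_jx\|^2. \tag{5.5}
$$

*Then $g(x)=g_j(x)$ and $\|\nabla g(x)\|\ge1$.*

We also need a standard fact about adaptive linear measurements.

LEMMA 5.6. *Let $u$ be uniform on the unit sphere of a $D$-dimensional subspace with orthogonal projector $P$. Let $v_1$ be fixed, and let each of $v_2,\dots,v_r$ be a measurable function of the inner products of $u$ with the earlier vectors. For $0<\theta\le1$,*

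$$
\mathbb P\bigl(\exists x\in\operatorname{span}(v_1,\dots,v_r):(u^Tx)^2>\theta\|Px\|^2\bigr)\le2^{1+r/2}e^{-\theta D/16}.
$$

*Proof.* The bound exceeds one if $r\ge D$, so assume $r<D$. Orthonormalize the $Pv_i$ in order to get $e_1,\dots,e_r$, inserting a new unit vector of the subspace whenever $Pv_i$ is dependent on its predecessors.

By induction and rotational invariance, given $u^Te_1,\dots,u^Te_{i-1}$, the component of $u$ orthogonal to $e_1,\dots,e_{i-1}$ is uniform on its sphere. So $(u^Te_i)_{i\le r}$ has the law of the first $r$ coordinates of a uniform unit vector in $\mathbb R^D$.

The event in question implies $\sum_i(u^Te_i)^2>\theta$. Represent the uniform vector as a normalized Gaussian. The probability is then at most

$$
\mathbb P(\chi_r^2>\theta D/2)+\mathbb P(\chi_D^2<D/2)\le2^{r/2}e^{-\theta D/8}+e^{D/4}2^{-D/2},
$$

by Markov's inequality for $e^{\chi_r^2/4}$ and $e^{-\chi_D^2/2}$. The last term is at most $e^{-D/16}$. □

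The manager may well learn a hidden direction from the values it collects. The next proof shows that it still cannot generate a point aligned with that direction until exponentially many new chains are available.

THEOREM 5.7. *Let $T\ge C$ and $n\ge CT\log(2nwp)$. There is a distribution on smooth functions satisfying Assumptions 1–2, depending only on $n,L,F,\epsilon$, with the following property. For every fixed schedule that uses $w$ workers and satisfies*

$$
\log Z_N(p)\le cnT,
$$

*and every single-parent method of width $p$, the probability that any of $y_0,\dots,y_N$ is $\epsilon$-stationary is at most $1/n$.*

*Proof.* Put $K=\lfloor T/(4C_0^2)\rfloor$ and $\sigma=2C_0\epsilon/L$. Draw $u_1,\dots,u_K$ as a uniformly random orthonormal frame, and set

$$
f(x)=\frac{L\sigma^2}{C_0}\,g(x/\sigma).
$$

This function satisfies Assumptions 1–2, and $\nabla f(x)=2\epsilon\nabla g(x/\sigma)$. Rescaling preserves Conditions 1 and 2. It therefore suffices to run the method on $g$ and show that, with probability at least $1-1/n$, all its points have gradient norm at least one.

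Let $\kappa=\delta n/200$. For suitable $c$ and $C$, the hypotheses give

$$
2\le K\le\frac n2,\qquad \log(1+p)\le\frac\kappa2,\qquad \log Z_N(p)<\frac{(K-1)\kappa}2. \tag{5.6}
$$

*Stages.* Set $t_0=0$. Let $t_j$ be the largest $t\le N$ with $Z(t_{j-1},t;p)\le e^\kappa$, and stop when $t_J=N$. Stage $j$ consists of the evaluations $t_{j-1}<k\le t_j$. The stages depend only on the schedule.

By Proposition 2.1(b), every stage is nonempty, and $Z(t_{j-1},t_j;p)\ge e^{\kappa/2}$ for $j<J$. Proposition 2.1(c) and (5.6) then give $J<K$.

*An auxiliary run.* Run the method with $y_0$ answered by $g(0)$ and each evaluation $k$ of stage $j$ answered by $g_j(y_k)$. In this run, all points and answers through stage $j$ are determined by $\omega,u_1,\dots,u_j$. We bound the probabilities of two bad events.

The first is that some $k$ in a stage $j$ has $\|y_k\|^2<C_0K$ and $|u_i^Ty_k|>1$ for some $i>j$. Given $\omega,u_1,\dots,u_j$, the point $y_k$ is fixed, and $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Lemma 5.6 with $r=1$ and $\theta=1/(C_0K)$, followed by a union bound, gives probability at most

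$$
3NKe^{-n/(32C_0K)}. \tag{5.7}
$$

The second bad event is that some $k$ in a stage $j$ has

$$
(u_j^Ty_k)^2>\delta\|P_jy_k\|^2.
$$

*Counting possible ancestries.* Fix $j$ and condition on $\omega,u_1,\dots,u_{j-1}$. Call an index $a\le t_j$ *old* if $a=0$ or $s_a<t_{j-1}$, and *new* otherwise. New indices belong to stage $j$.

For an old index $a$, the conditioning fixes $y_a$ and its entire record, except possibly the answer at $y_a$. That answer is a fixed function of $u_j^Ty_a$.

A *label* consists of an old index $a$, a chain $k_1<\dots<k_m$ of new indices, and an option for each $k_l$. We allow $m=0$, and otherwise require $a\le s_{k_1}$. There are at most $(N+1)e^\kappa$ labels, and each has $2^m\le e^\kappa$ by Proposition 2.1(a). Following parents backward from any evaluation of stage $j$, up to the first old index, produces a label.

For each fixed label, whether or not the run produces it, define $v_0=y_a$ and $v_1,\dots,v_m$ as follows.

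- Under Condition 1, $v_l$ is the direction of evaluation $k_l$ for the specified option. These vectors are fixed by the conditioning.
- Under Condition 2, $v_l$ is the point obtained by applying the method's rules along the label, starting from the record of $a$ and answering new points with $g_j$. By Proposition 5.5(a), $v_l$ is a fixed function of $u_j^Tv_0,\dots,u_j^Tv_{l-1}$.

In both cases, a point that actually has this label lies in the span of $v_0,\dots,v_m$. Lemma 5.6 applies to each fixed label with $r=m+1$ and $\theta=\delta$, and gives the bound $3e^{\kappa/2-\delta n/32}$. Summing over labels and stages, the second bad event has probability at most

$$
3K(N+1)e^{3\kappa/2-\delta n/32}\le3K(N+1)e^{-\delta n/50}. \tag{5.8}
$$

*Comparison with the true run.* Proposition 2.1(a) and (5.6) give $N\le wn^2$, and so $K(N+1)\le wn^3$. If $C$ is large enough, the sum of (5.7) and (5.8) is at most $1/n$.

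Outside the bad events, Proposition 5.5(c) applies to every auxiliary point, with $j$ equal to its stage. It also applies to $y_0$, with $j=1$. Every auxiliary answer is then the true value of $g$, so the two runs coincide by induction on $k$. All their points have gradient norm at least one. □

**5.4. Complexity Results.** For width one, the preceding bounds match.

THEOREM 5.8. *There are absolute constants $c,C>0$ such that the following hold for problem (1.2) under Assumptions 1–2. Let $T\ge C$, and fix a schedule that uses $w\le4^{n-1}$ workers.*

(a) *Suppose $\log Z_N\ge CnT$. For every $f$, the algorithm in Figure 3.1 with $\alpha=\sqrt{F/L}$ and $0\le\beta\le L/2$ has an $\epsilon$-stationary point among $x_0,\dots,x_N$ with probability at least $1-e^{-nT}$.*

(b) *Suppose $\log Z_N\le cnT$ and $n\ge CT\log(2nw)$. For every single-parent method of width one, there is an $f$ on which it evaluates an $\epsilon$-stationary point with probability at most $1/n$.*

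(c) *Suppose $\log Z_N\le cnT$, with $n$ arbitrary. For every method satisfying Conditions 1 and 3 with $p=1$ and $\beta=L/2$, there is an $f$ on which it accepts an $\epsilon$-stationary point with probability at most $1/4$.*

*Proof.* For (a), take $M=\lceil4012^2nT\rceil$ in Theorem 5.3. Parts (b) and (c) follow from Theorems 5.7 and 5.4 by averaging over $f$. □

## 6. Wall-Clock Time and Speedup

Let $N(t)$ be the number of evaluations returned by time $t$. A value returned at a given instant is available for points generated at that instant. By Theorem 5.8, the speed of a parallel system is the growth rate of $\log Z_{N(t)}$. This rate is analogous to Shannon's capacity for a noiseless channel whose symbols have unequal durations [15].

LEMMA 6.1. *If the evaluations returned by time $t$ have durations $\theta_k$, then for every $\lambda\ge0$,*

$$
\log Z_{N(t)}(p)\le\lambda t+p\sum_ke^{-\lambda\theta_k}.
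$$

*Proof.* The durations in a chain sum to at most $t$. Therefore

$$
Z_{N(t)}(p)\le e^{\lambda t}\sum_{\mathcal C}\prod_{k\in\mathcal C}pe^{-\lambda\theta_k}\le e^{\lambda t}\prod_k\bigl(1+pe^{-\lambda\theta_k}\bigr).
$$

Taking logarithms gives the result. □

**6.1. Constant Evaluation Times.** Suppose that worker $i$ takes time $\tau_i$ for each evaluation, where $\tau_1\le\dots\le\tau_w$. Define

$$
\Lambda(p)=\max_{1\le i\le w}\frac{\log(1+ip)}{\tau_i}.
$$

In [10], decisions to dispatch and prune depend on function values, so the schedule is not fixed in advance. Part (c) below covers this.

THEOREM 6.2. *These workers have the following properties.*

(a) *If they never idle or abort, then $\log Z_{N(t)}\ge\frac12\Lambda(1)t-\log(1+w)$.*

(b) *Every schedule they can execute has $\log Z_{N(t)}(p)\le5\Lambda(p)t$.*

(c) *Suppose a method forms each trial point by adding a multiple of one of $p$ fixed vectors to a returned point. It may decide adaptively when to dispatch, idle, or abort. Then all the points it evaluates by time $t$ are also evaluated by a method satisfying Condition 1, on a fixed schedule with $w$ workers and $\log Z_N(p)\le9\Lambda(p)t$.*

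*Proof.* Every time interval of length $2\tau_i$ contains a complete evaluation by each of the first $i$ workers. Concatenating chains gives $Z_{N(t)}\ge(1+i)^{\lfloor t/(2\tau_i)\rfloor}$, which proves (a).

For (b), write $\Lambda=\Lambda(p)$. Worker $i$ completes at most $t/\tau_i\le\Lambda t/\log2$ evaluations, and

$$
pe^{-2\Lambda\tau_i}\le p(1+ip)^{-2}\le i^{-2}.
$$

Lemma 6.1 with $\lambda=2\Lambda$ gives

$$
\log Z_{N(t)}(p)\le\Bigl(2+\frac{\pi^2}{6\log2}\Bigr)\Lambda t\le4.5\,\Lambda t. \tag{6.1}
$$

For (c), divide the time of worker $i$ into consecutive slots of length $\tau_i/2$. The slots contained in $[0,t]$ form a fixed schedule. In each slot, the simulating method evaluates the point that the real worker holds when the slot begins, or $y_0$ if it is idle.

Every completed real evaluation contains a whole slot. The simulator therefore receives each value no later than the real method does, so it can reproduce all decisions and use the same parents. Its workers are twice as fast, so (6.1) gives the bound $9\Lambda t$. □

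For $T\ge C$ and $n\ge CT\log(2nw)$, the optimal time for single-parent methods of width one, over all fixed schedules, is therefore

$$
\Theta\bigl(nT/\Lambda(1)\bigr).
$$

This gives the first two rows of the table in §1.

Part (c) and Theorem 5.7 also apply to the APPS of [10] with coordinate directions. With equal times $\tau$ and the same conditions on $T$ and $n$, its worst-case time is at least

$$
\frac{c\,\tau nT}{\log(1+nw)},
$$

whatever its rules for step lengths, acceptance, and pruning. A single worker running Figure 3.1 needs only $O(\tau nT)$.

**6.2. Random Evaluation Times.** Suppose now that the successive evaluation times of all workers are independent copies of a positive variable $\tau$, with a density and finite mean $\mu$. Let $S$ be the unique positive solution of

$$
S=w\,\mathbb E\,e^{-S\tau/\mu}. \tag{6.2}
$$

THEOREM 6.3. *If the workers never idle or abort, then almost surely*

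$$
\frac{S}{128\mu}\le\liminf_{t\to\infty}\frac{\log Z_{N(t)}}t\le\limsup_{t\to\infty}\frac{\log Z_{N(t)}}t\le\frac{2S}\mu.
$$

*The upper bound also holds, uniformly, for all ways of inserting idle time.*

*Proof.* Put $\lambda=S/\mu$. Without idling, the strong law of large numbers gives

$$
\frac1t\sum_{k\le N(t)}e^{-\lambda\theta_k}\longrightarrow\frac w\mu\,\mathbb Ee^{-\lambda\tau}=\lambda.
$$

Idling only removes terms from the sum. The upper bound follows from Lemma 6.1.

For the lower bound, let $\nu(x)=(w/\mu)\,x\,\mathbb P(\tau\le x)$. Equation (6.2) is equivalent to

$$
\int_0^\infty e^{-\lambda x}\,\frac{\nu(x)}x\,dx=1.
$$

If $\nu(x)\le e^{\lambda x/2}-1$ for all $x$, this integral would be at most $\log2$. We may therefore fix $x$ such that $\nu=\nu(x)$ satisfies $\log(1+\nu)>\lambda x/2$.

A renewal process whose interarrival law has a density and finite mean can be coupled, from any initial delay, to agree eventually with its stationary version [1, Chapter VII]. In particular, the stationary version is mixing, and so are $w$ independent copies taken together. We may thus compute in the stationary regime and apply the ergodic theorem to consecutive windows of length $2x$.

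In one window, let $A_i$ count the evaluations of worker $i$ that start in the first half and last at most $x$. Then $\sum_i\mathbb EA_i=\nu$. Put

$$
X=\max_iA_i,\qquad B=\#\{i:A_i\ge1\},\qquad Y=\max\{X\log2,\ \log(1+B)\}.
$$

The window contains at least $e^Y$ chains. We show that $\mathbb EY\ge\frac1{32}\log(1+\nu)$.

Let $a_r=\sum_i\mathbb P(A_i\ge r)$. This sequence is nonincreasing and sums to $\nu$ over $r\ge1$. By independence,

$$
\mathbb EX\ge\sum_{r\ge1}(1-e^{-a_r})\ge\frac12\sum_{r\ge1}\min\{a_r,1\}\ge\frac{\nu}{2\max\{a_1,1\}}.
$$

If $a_1\le\max\{1,\sqrt\nu\}$, this gives $\mathbb EX\ge\frac12\min\{\nu,\sqrt\nu\}\ge\frac12\log(1+\nu)$, which suffices.

Otherwise, $\mathbb EB=a_1>1$ and $\mathbb EB^2\le2a_1^2$. The Paley–Zygmund inequality gives $\mathbb P(B\ge a_1/2)\ge1/8$. Since $a_1>\sqrt\nu$,

$$
\mathbb EY\ge\tfrac18\log\bigl(1+\tfrac12\sqrt\nu\bigr)\ge\tfrac1{32}\log(1+\nu).
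$$

Chains in different windows can be concatenated, so the growth rate is at least $\mathbb EY/(2x)\ge\lambda/128$. □

Fix $w$, the law of $\tau$, and $T\ge C$. Consider schedules that abort no evaluation and are independent of $f$ and $\omega$. The hard distribution in Theorem 5.7 does not depend on the schedule, so we may condition on the schedule. For all sufficiently large $n$, the optimal time for a single-parent method of width one to succeed with probability $1/2$ is then

$$
\Theta(\mu nT/S),
$$

with absolute constants. It is attained by Figure 3.1 with no idling.

For exponential times, (6.2) reads $S(1+S)=w$, so $S$ has order $\sqrt w$. Compare a synchronous method that waits for all $b$ points of each poll. A poll multiplies the number of chains by $1+b$, and its mean duration is at least

$$
\mu\Bigl(1+\frac12+\dots+\frac1b\Bigr)\ge\mu\log(1+b).
$$

Its growth rate is at most $1/\mu$ for every $b$, while a single worker already achieves $(\log2)/\mu$.

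The polynomial gain comes from unusually short evaluations. If $\tau\ge\tau_{\min}>0$, then (6.2) gives $S\le\max\{1,(\mu/\tau_{\min})\log w\}$.

## 7. Conclusions

Under the hypotheses of Theorem 5.8, the worst-case progress of pattern search on a schedule is determined, up to absolute constants, by the number of chains. This number can be computed during a run with one addition per evaluation. The acceptance rule of [10], combined with suitable random steps, attains the bound without advance knowledge of the schedule.

The restriction to a single parent is essential. With $w\le n$ workers of equal evaluation time $\tau$, forward-difference gradient descent takes time $O(\tau nT/w)$, because each step combines many concurrent evaluations. On such workers, and in high dimension, a method with polynomially many fixed directions cannot obtain a comparable speedup by better scheduling. It must change how its trial points are formed.

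The results have several limitations. We treat only unconstrained smooth problems, and the constants are far from sharp. The upper bound guarantees that some best point is $\epsilon$-stationary but does not identify which one. It also excludes schedules that depend on pending directions. For width $p>1$, our bounds differ by a factor of up to $1+\log_2p$. Without sufficient decrease, the lower bound requires $n$ to exceed $T$ by a logarithmic factor.

## Appendix A. Construction of the Hard Functions

We prove Proposition 5.5. The construction starts from a function with a separate double well along each $u_i$. A bounded correction then removes its unwanted stationary points. The correction is switched on only where the gradient of the uncorrected function is bounded by a constant, and this produces the angle condition in (5.5).

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

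- The cutoff $\eta$ is nonincreasing, equals $1$ on $(-\infty,\frac12]$, and equals $0$ on $[1,\infty)$.
- The function $h(t)=\eta((t-3)/2)$ therefore equals $1$ for $t\le4$ and $0$ for $t\ge5$.
- The function $\phi\ge0$ is supported in $[-2,3]$, with $\phi'\ge0$ on $(-\infty,2]$ and $\phi'\ge3$ on $[-1,2]$.
- The function $\psi$ is nondecreasing, zero on $(-\infty,1]$, and constant on $[6,\infty)$, with $\psi'\ge6+|\phi'|$ on $[2,5]$.

Checking the intervals $(-\infty,-1]$, $[-1,2]$, and $[2,5]$ separately gives

$$
t-\psi'(t)-\phi'(t)\le-1\qquad\text{for all }t\le5. \tag{A.1}
$$

Write $\xi_i=u_i^Tx$ and define

$$
Q_j=\sum_{i\le j}\psi(\xi_i),\qquad H_i=\sum_{l<i}h(\xi_l),\qquad W_j=\sum_{i\le j}\phi(\xi_i)\eta(H_i),
$$

$$
E_j=\|x-\nabla Q_j\|^2=\|x\|^2+\sum_{i\le j}\bigl(\psi'(\xi_i)^2-2\xi_i\psi'(\xi_i)\bigr).
$$

For constants $A\ge1$ and $R$ chosen below, set

$$
V_j=\eta(E_j/A)\,W_j,\qquad g_j=\tfrac12\|x\|^2-\eta(\|x\|^2/R^2)\,Q_j-V_j.
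$$

Part (a) is immediate, with $g_j(0)=-\phi(0)$.

*Derivative bounds.* Since the $u_i$ are orthonormal, the Hessians of $Q_j$, $H_i$, and $E_j$ are bounded in operator norm by an absolute constant. A nonnegative function $H$ with $\|\nabla^2H\|\le C$ satisfies $\|\nabla H\|^2\le2CH$. The derivatives of $\eta$ vanish beyond $1$. It follows that $\eta(H_i)$ and $\eta(E_j/A)$ have bounded gradients and Hessians, uniformly in $A\ge1$.

Near any point, at most one term of $W_j$ is nonzero. Indeed, let $l$ be the first index with $\xi_l<4$. Earlier terms vanish nearby because of the support of $\phi$. Later terms vanish nearby because $h(\xi_l)=1$. If there is no such $l$, all terms vanish nearby.

Thus $V_j$, its gradient, and its Hessian are bounded by an absolute constant $C_1$ that does not depend on $A\ge1$. Choose

$$
A=2(C_1+1)^2,\qquad R=\sqrt{2K}\,\bigl(\|\psi'\|_\infty+\sqrt A+1\bigr),\qquad \delta=\frac{16}{16+A}.
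$$

We have $0\le Q_K\le CK$ and $\|\nabla Q_K\|\le\|\psi'\|_\infty\sqrt K$. The radial cutoff $\eta(\|x\|^2/R^2)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. The product rule now bounds $\nabla^2g$ by an absolute constant. Also, $g\ge-CK$ and $g(0)\le0$. This proves (b), and we take $C_0$ large enough that $R^2\le C_0K$ as well.

*The gradient in (c).* Suppose first that $\|x\|^2\ge R^2/2$. Then $\|x\|-\|\nabla Q_j\|\ge\sqrt A+1$ for every $j$, so all the $V_j$ vanish near $x$. Since $\eta'\le0$ and $Q_K\ge0$,

$$
\frac{x^T\nabla g(x)}{\|x\|}\ge\|x\|-\|\nabla Q_K\|\ge1.
$$

Now suppose that $\|x\|^2<R^2/2$ and that (5.5) holds. Near $x$, we have $g=\frac12\|x\|^2-Q_K-V_K$. If $E_K\ge A/2$, then

$$
\|\nabla g(x)\|\ge\sqrt{A/2}-C_1=1.
$$

If $E_K<A/2$, then $V_K=W_K$ near $x$. Let $l$ be the first index with $\xi_l<5$, which exists because $|\xi_K|\le1$. Then $H_l=0$, and

$$
u_l^T\nabla g(x)=\xi_l-\psi'(\xi_l)-\phi'(\xi_l)-\sum_{i>l}\phi(\xi_i)\,\eta'(H_i)\,h'(\xi_l).
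$$

Each term of the sum is nonnegative, so (A.1) gives $u_l^T\nabla g(x)\le-1$.

*The value in (c).* If $\|x\|^2\ge C_0K\ge R^2$, then every $g_j(x)$ equals $\frac12\|x\|^2$.

Otherwise, (5.5) holds. Since $|\xi_i|\le1$ for $i>j$, we have $Q_K=Q_j$ and $E_K=E_j$ at $x$. Since $h(\xi_{j+1})=1$, the terms of $W_K$ beyond $j+1$ vanish. Hence

$$
g_j(x)-g(x)=\eta(E_j/A)\,\phi(\xi_{j+1})\,\eta(H_{j+1}).
$$

Suppose this product is nonzero. Then $h(\xi_j)<1$, so $\xi_j>4$. Also,

$$
\|P_{j+1}x\|^2=\|P_{j+1}(x-\nabla Q_j)\|^2\le E_j<A.
$$

Together these give

$$
\frac{\xi_j^2}{\|P_jx\|^2}=\frac{\xi_j^2}{\xi_j^2+\|P_{j+1}x\|^2}>\frac{16}{16+A}=\delta,
$$

contrary to (5.5). Therefore $g(x)=g_j(x)$. □

## REFERENCES

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[2] E. H. Bergou, E. Gorbunov, and P. Richtárik, *Stochastic three points method for unconstrained smooth minimization*, SIAM Journal on Optimization, 30 (2020), pp. 2726–2749.

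[3] H.-G. Beyer, *The Theory of Evolution Strategies*, Springer, Berlin, 2001.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[5] H. Fournier and O. Teytaud, *Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns*, Algorithmica, 59 (2011), pp. 387–408.

[6] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang, *Gradientless descent: High-dimensional zeroth-order optimization*, in International Conference on Learning Representations, 2020.

[7] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM Journal on Optimization, 25 (2015), pp. 1515–1541.

[8] J. D. Griffin, T. G. Kolda, and R. M. Lewis, *Asynchronous parallel generating set search for linearly constrained optimization*, SIAM Journal on Scientific Computing, 30 (2008), pp. 1892–1924.

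[9] P. D. Hough, T. G. Kolda, and V. J. Torczon, *Asynchronous parallel pattern search for nonlinear optimization*, SIAM Journal on Scientific Computing, 23 (2001), pp. 134–156.

[10] T. G. Kolda, *Revisiting asynchronous parallel pattern search for nonlinear optimization*, Tech. Rep. SAND2004-8055, Sandia National Laboratories, 2004. Also SIAM Journal on Optimization, 16 (2005), pp. 563–586. Section numbers refer to the report.

[11] T. G. Kolda and V. J. Torczon, *On the convergence of asynchronous parallel pattern search*, SIAM Journal on Optimization, 14 (2004), pp. 939–964.

[12] S. Le Digabel, A. Lesage-Landry, S. Mendoza, and C. Tribes, *Parallel versions of the mesh adaptive direct search algorithm*, arXiv:2607.08872, 2026.

[13] P. K. Lehre and D. Sudholt, *Parallel black-box complexity with tail bounds*, arXiv:1902.00107, 2019.

[14] Y. Peng, Z. Tang, and W. Jia, *Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace*, arXiv:2610.27550, 2026.

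[15] C. E. Shannon, *A mathematical theory of communication*, Bell System Technical Journal, 27 (1948), pp. 379–423.

[16] A. Tyurin, *Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics*, arXiv:2408.04929, 2024.

[17] A. Tyurin and P. Richtárik, *Optimal time complexities of parallel stochastic optimization methods under a fixed computation model*, in Advances in Neural Information Processing Systems 36, 2023.

[18] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013), pp. 143–153.

[19] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, in Advances in Neural Information Processing Systems 31, 2018.

[20] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.
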